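\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\as}{a^\star}
\newcommand{\hl}{\hat\ell}
\newcommand{\bl}{\bar\ell}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\OPT}{OPT}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Easy Data without Stochastic Assumptions\\ in Prediction with Limited Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm for prediction with limited advice that has small regret on every individual loss sequence on which switching between arms does not pay. Let $\Gamma(h)$ be the amount by which a clairvoyant player, charged $h$ per switch, can beat the best fixed arm. With $K$ arms, $M\ge1$ additional observations per round and $\kappa=K/M$, the expected regret of the algorithm is
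\[
O\Big(\inf_{h\ge1}\Big\{\kappa h\ln K+\sqrt{\kappa h\,\Gamma(h)\ln K}\Big\}\Big).
\]
It needs no knowledge of $h$, $\Gamma$ or the horizon $T$. In particular, the regret stays bounded whenever some arm never loses more than a constant to another arm over any interval. This requires no independence and no gap, and the variance of the losses may grow linearly. We prove a lower bound that matches up to logarithmic factors. One additional observation is necessary, since with bandit feedback the regret is $\Omega(\sqrt{KT})$ even when $\Gamma\equiv0$. The same algorithm also adapts to the effective range of the losses and to i.i.d.\ losses. In contrast, the usual deterministic notion of easiness cannot be exploited: for $M\le K/\mathrm{polylog}(KT)$, sequences whose leader never changes force regret $\Omega(\sqrt{\kappa T})$.
\end{abstract}

\section{Introduction}

\emph{Prediction with limited advice} \citep{SBCA14} is a repeated game on $K$ loss sequences, called arms. In every round the learner plays one arm and observes its loss, together with the losses of $M$ further arms of its choice. The case $M=0$ is the bandit game \citep{ACFS02}, and $M=K-1$ is the full information game. Up to logarithmic factors, the worst-case regret is $\sqrt{KT/(M+1)}$. We ask which sequences allow a smaller regret, and how many observations are needed to benefit from them.

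\citet{TS18} showed that a single additional observation changes the answer. If the losses within each round differ by at most $\varepsilon$, the leading term in the regret of their SODA algorithm is $O(\varepsilon\sqrt{KT\ln K})$. No bandit algorithm has this property \citep{GL16}. If the losses are i.i.d., the regret of SODA is bounded independently of $T$. \citet{RS20} improved the dependence on $K$ in the stochastic case, and \citet{ERCMG26} used two observations per round to exploit a hierarchy of ranges.

Known constant and logarithmic regret bounds under partial feedback rely on a gap. Either one arm is better in expectation in every round, up to a budget of corruptions \citep{WL18,LMP18,ZS21}, or its lead grows linearly \citep{SS14}. Other refined bounds depend on the loss of the best arm \citep{AAGO06} or on the path length \citep{WL18,Zha26}. Now imagine $K$ algorithms whose relative performance depends on the day of the week. One of them is best over each week, perhaps by a tiny margin, but it loses every Monday. Such data is easy in any reasonable sense. Yet its range is constant, its gap is negligible, and its variance, path length and corruption grow linearly, so none of these bounds improves on $\sqrt T$.

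The difficulty appears already with full information. Regularized leader algorithms that are tuned for second-order bounds have anytime regret of the order of the root of the quadratic variation on every sequence \citep{GM16}. The standard deterministic alternative is to compete with Follow-the-Leader \citep{REGK14}, which uses exact cumulative losses. With limited advice there is a second obstacle: importance-weighted estimates of cumulative loss differences fluctuate by $\sqrt T$, even when the true differences stay bounded.

We measure easiness by the \emph{switching advantage} $\Gamma(h)$, the amount by which the best sequence of arms beats the best fixed arm after paying $h$ for every switch. With $\kappa=K/M$, we obtain regret $O(\kappa h\ln K+\sqrt{\kappa h\Gamma(h)\ln K})$ simultaneously for all $h\ge1$, as soon as $M\ge1$. In the weekly example this is $O(\kappa\ln K)$. The same inequality gives the worst-case bound, a small-loss bound, and gap-dependent bounds for dependent and corrupted data. We are not aware of it even under full information. We show that it is tight up to logarithmic factors and unattainable with $M=0$. We also show that competing with Follow-the-Leader is impossible unless $M$ is within a polylogarithmic factor of $K$.

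The algorithm does not try to reduce the variance of its estimates. It earns back what the variance costs. If the losses vary a lot while switching does not pay, then the variation must revert to the mean. A player who shifts weight \emph{towards} the arm that has recently done worse profits from such reversion. We show that two observations per round suffice to collect a profit that exceeds the variance term in the regret of exponential weights.

Several ingredients are borrowed. The loss difference estimators are those of \citet{TS18}, and restarts based on variance follow \citet{CMS07}. Work functions come from metrical task systems \citep{BLS92}, whose relation to experts was studied by \citet{BB00}. Profits from mean reversion are familiar from market making \citep{CK11,AK13}. We also use lazy perturbed leaders in the spirit of \citet{KV05}, the Gumbel representation of exponential weights \citep[see][]{ALST14}, and the idea of mixing a risky strategy with a safe one \citep{SNL14}.

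Section~\ref{sec:setting} defines the problem and Section~\ref{sec:algo} the algorithm. Section~\ref{sec:results} states the results. The upper bounds are proved in Section~\ref{sec:proofs}, with supporting lemmas and the lower bounds in the appendices.

\section{Problem Setting}\label{sec:setting}

There are $K\ge2$ arms with losses $\ell_t^a\in[0,1]$. In round $t$ the learner picks $A_t\in[K]$, then suffers and observes $\ell_t^{A_t}$. It may also observe the losses of at most $M\le K-1$ other arms, which it does not suffer. Unless stated otherwise, $M\ge1$ and $\kappa:=K/M$. The expected regret is
\[
\Reg:=\E\Big[\sum_{t=1}^T\ell_t^{A_t}\Big]-\min_{a}\E\Big[\sum_{t=1}^T\ell_t^a\Big].
\]
The letters $c$ and $C$ denote positive absolute constants.

\subsubsection*{Adversarial losses}
The adversary is oblivious, so the losses form an arbitrary fixed array. We let $\as$ be a best arm over the $T$ rounds and $L^\star$ its total loss.

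\subsubsection*{Stochastic losses}
The loss vectors are i.i.d.\ with a unique arm $\as$ of smallest mean. Every other mean is larger by at least $\Delta>0$.

\subsubsection*{Effective loss range}
As in \citet{TS18}, $\varepsilon$ is an almost sure bound on $|\ell_t^a-\ell_t^b|$ over all $t,a,b$.

\subsubsection*{Switching advantage}
For a price $h\ge0$ define
\[
\OPT(h):=\min_{a_1,\dots,a_T}\Big\{\sum_{t=1}^T\ell_t^{a_t}+h\sum_{t=2}^T\ind(a_t\ne a_{t-1})\Big\},
\qquad \Gamma(h):=L^\star-\OPT(h).
\]
The function $\Gamma$ is nonnegative and nonincreasing. The price serves only to describe the data, and the learner switches for free.

\section{Algorithm}\label{sec:algo}

We call the algorithm \emph{Trading On Noise In Cumulative losses} (TONIC). It has three layers.

The first layer is exponential weights on estimated loss differences. It maintains a distribution $p_t$ and is never influenced by the other layers. The second layer consists of two \emph{lazy leaders} $J_t^+$ and $J_t^-$. They behave like independent samples from $p_t$, but rarely change.

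The third layer has one \emph{trader} for each dyadic scale $h$. The trader holds a position $y^h\in[-1,1]$, which stands for weights $(1\pm y^h)/2$ on $J^\pm$. It moves this position towards the leader with the \emph{larger} observed loss. This can be harmful, so the trader's influence is limited by a stake $\theta^h$, which is learned by ordinary gradient descent.

Fix $\alpha=2^{-24}$. We have not tried to optimize constants. Play proceeds in epochs $k=0,1,\dots$, and all variables are reset between epochs.

\medskip
\noindent\rule{\linewidth}{1pt}

\noindent\textbf{Algorithm 1: epoch $k$ of TONIC}

\noindent Set $H=2^k$, $\eta=\alpha/(\kappa H)$ and $\hat L=0\in\mathbb R^K$. Set $y^h=\theta^h=0$ for $h\in\{1,2,4,\dots,H\}$. Draw independent standard Gumbel variables $Z^{\pm,a}$ and set $J^\pm=\arg\max_aZ^{\pm,a}$. In each round $t$:
\begin{enumerate}
\item Let $p_t^a\propto\exp(-\eta\hat L^a)$ and draw $I_t\sim p_t$. Independently draw $\sigma_t\in\{0,+1,-1\}$ with probabilities $\frac12,\frac14,\frac14$.
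\item If $\sigma_t=0$, play $I_t$ and observe a uniformly random set $B_t\subseteq[K]$ of size $M$. Set $d_t=0$ and
\[
\hl_t^a=2\kappa\,\ind(a\in B_t)\big(\ell_t^a-\ell_t^{I_t}\big).
\]
\item If $\sigma_t\ne0$, let $J=J^{\sigma_t}$. Play $J$ with probability $\sum_h\theta^h(1+\sigma_ty^h)/2$, and play $I_t$ otherwise. Observe both arms. Set $d_t=\ell_t^J-\ell_t^{I_t}$, $\hl_t=0$ and $B_t=\emptyset$.
\item For every $h$, let $g_t^h=(1+\sigma_ty^h)d_t/2$ and update
\[
\theta^h\gets\clip_{[0,\,h/(2H)]}\Big(\theta^h-\frac{\alpha h}{H^2}\,g_t^h\Big),\qquad
y^h\gets\clip_{[-1,1]}\Big(y^h+\frac{\sigma_td_t}{100h}\Big).
\]
\item Add $\hl_t$ to $\hat L$. For each sign, give arm $a$ the score $Z^{\pm,a}-\eta\hat L^a$. If the top score exceeds the score of $J^\pm$ by more than $1$, replace $J^\pm$ by the top arm.
\item End the epoch if $\eta^2\sum_s\ip{p_s}{\hl_s^2}\ge8\ln K$, where $s$ runs over its rounds so far.
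\end{enumerate}
\noindent\rule{\linewidth}{1pt}
\medskip

Squares of vectors are taken coordinatewise. The stakes sum to less than one, so step 3 is well defined. The only inputs are $K$ and $M$.

\section{Main Results}\label{sec:results}

We begin with upper and lower bounds for individual sequences and then turn to random ones.

\subsection{Regret Upper Bound in the Adversarial Regime}

\begin{theorem}\label{thm:upper}
For every $M\ge1$, every horizon $T$ and every loss sequence, TONIC satisfies
\begin{equation}\label{eq:main}
\Reg\le C\inf_{h\ge1}\Big\{\kappa h\ln K+\sqrt{\kappa h\,\Gamma(h)\ln K}\Big\}.
\end{equation}
It also satisfies $\Reg\le40\varepsilon\sqrt{\kappa T\ln K}+C\kappa\ln K$.
\end{theorem}

The proof is in Section~\ref{sec:proofupper}. The second bound shows that the range adaptation of SODA is retained. Taking $h=1$ in \eqref{eq:main} gives a small-loss bound, because $\Gamma(1)\le L^\star-\sum_t\min_a\ell_t^a$. Larger values of $h$ discount all fluctuations of the cumulative losses below scale $h$.

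To illustrate, say that a sequence has \emph{drawdown} at most $D$ if some arm $a$ satisfies $\sum_{t\in I}(\ell_t^a-\ell_t^b)\le D$ for all arms $b$ and all intervals $I$.

\begin{corollary}\label{cor:drawdown}
If $\ell'$ has drawdown at most $D$ and $\sum_t\|\ell_t-\ell'_t\|_\infty\le G$, then the regret of TONIC on $\ell$ is
\[
O\Big(\kappa(1+D)\ln K+\sqrt{\kappa(1+D)G\ln K}\Big).
\]
\end{corollary}

\begin{proof}
On $\ell'$, a sequence of arms with $s\ge1$ switches gains at most $(s+1)D\le2Ds$ over arm $a$. Hence $\Gamma(2D)=0$ for $\ell'$. Passing to $\ell$ changes each of $L^\star$ and $\OPT(2D)$ by at most $G$. Apply \eqref{eq:main} with $h=1+2D$.
\end{proof}

For example, if the loss differences have period $D$, then the arm that is best over one period witnesses drawdown at most $D$. The regret is $O(\kappa D\ln K)$ at all horizons, however small the gaps are.

\subsection{Regret Lower Bounds in the Adversarial Regime}

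Both terms of \eqref{eq:main} are needed, and so is the additional observation.

\begin{theorem}\label{thm:lower}
(a) Let $M\ge1$, $h\ge1$ and $G\ge0$. For every algorithm and every $T$ there is a sequence with $\Gamma(h)\le G$ on which
\[
\Reg\ge c\min\bigg\{T,\ \sqrt{\kappa T},\ \frac{\kappa h+\sqrt{\kappa hG}}{\ln\big(K(h+G)\big)}\bigg\}.
\]
(b) Let $M=0$ and $T\ge K$. For every algorithm there is a sequence with $\Gamma\equiv0$ on which $\Reg\ge\sqrt{KT}/120$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the minimax regret on each class $\{\Gamma(h)\le G\}$ up to logarithmic factors that do not involve $T$. A single algorithm attains it on all of these classes.

Small drawdown means that one arm is nearly best on every interval. With full information it is enough that one arm is best on every \emph{prefix}. With limited advice this weaker property gives essentially no benefit.

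\begin{theorem}\label{thm:ftl}
Suppose that $T\ge\kappa\ge1100\ln^2(8KT)$. For every algorithm there is a sequence on which the same arm has the strictly smallest cumulative loss after every round, and $\Reg\ge\sqrt{\kappa T}/320$.
\end{theorem}

Follow-the-Leader has regret $R^{\mathrm{FTL}}\le1$ on these sequences. Taking $K$ polylogarithmic in $T$ therefore rules out, for fixed $M$, every bound of the form $\mathrm{poly}(K)(1+R^{\mathrm{FTL}})T^{1/2-c}$. In particular, the guarantee of \citet{REGK14} has no analogue here. Theorems~\ref{thm:lower} and~\ref{thm:ftl} are proved in Appendix~\ref{app:lower}.

\subsection{Regret Upper Bound in the Stochastic Regime}

Theorem~\ref{thm:upper} applies to each realization of a random sequence, so it does not need independence across rounds.

\begin{theorem}\label{thm:stoch}
(a) Let the losses be any random array, independent of the learner. Suppose there are an arm $a$ and $\Delta,s>0$ such that, for all $b\ne a$, all intervals $I$ and all $x\ge0$,
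\[
\PP\Big\{\sum_{t\in I}(\ell_t^a-\ell_t^b)\ge x-\Delta|I|\Big\}\le\exp\Big(-\frac{x^2}{2s^2|I|}\Big).
\]
Then TONIC satisfies $\Reg\le C\kappa\ln K\,\big(1+s^2\ln(KT)/\Delta\big)$.

(b) For i.i.d.\ losses with gap $\Delta$, TONIC satisfies $\Reg\le C\kappa\ln K\,(1+\varepsilon^2/\Delta)$.
\end{theorem}

Part (b) uses the standard self-bounding argument of \citet{GSE14}. For comparison, the leading term for SODA is $O(\sum_{a:\Delta_a>0}K^3\varepsilon^2/\Delta_a)$, where $\Delta_a$ are the individual gaps. That bound does not require a unique best arm.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proofupper}

We prepare the proof with five lemmas. The first three are proved in Appendix~\ref{app:lemmas}. The last two carry the main argument and are proved here.

We start by splitting the losses into a common part, a nonnegative drift, and the increments of a bounded potential. The algorithm does not know this decomposition.

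\begin{lemma}\label{lem:dec}
For every $h\ge0$ there are numbers $c_t\in\mathbb R$, $u_t^a\in[0,1]$ and $N_t^a\in[0,h]$, depending only on the losses and on $h$, such that
\begin{equation}\label{eq:dec}
\ell_t^a=c_t+u_t^a+N_t^a-N_{t-1}^a\quad\text{for all }t,a,\qquad\text{and}\qquad\sum_{t=1}^Tu_t^{\as}\le\Gamma(h).
\end{equation}
\end{lemma}

For the remaining lemmas we fix an epoch, condition on everything before it, and renumber its rounds $1,\dots,\tau$. The epoch is cut off at the horizon if necessary. Sums without limits run over these rounds. A subscript $t$ on $J^\pm$, $y^h$ or $\theta^h$ denotes the value used in round $t$. We write $\E_t$ for expectation given all randomness before round $t$, including the Gumbel variables.

Let $\mathcal M_t$ be generated by $(I_s,\sigma_s,B_s)_{s\le t}$. Then $p_t$ and the event $\{t\le\tau\}$ are $\mathcal M_{t-1}$-measurable, and \emph{$\mathcal M_\tau$ is independent of the Gumbel variables}.

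Put $\bl_t=\ip{p_t}{\ell_t}$ and $v_t=\sum_ap_t^a(\ell_t^a-\bl_t)^2$. Each arm lies in $B_t$ with probability $1/(2\kappa)$, independently of $I_t$. Hence
\begin{equation}\label{eq:moments}
\E_t\hl_t^a=\ell_t^a-\bl_t,\qquad\E_t\ip{p_t}{\hl_t^2}=4\kappa v_t,\qquad|\hl_t^a|\le2\kappa.
\end{equation}
Fix a scale $h\in\{1,2,4,\dots,H\}$ and its decomposition \eqref{eq:dec}. Define
\[
V=\E\sum v_t,\qquad\Theta=\frac{\ln K}{\eta}+\eta\kappa V,\qquad U=\E\sum\ip{p_t}{u_t},\qquad U^\star=\E\sum u_t^{\as}.
\]
We will use that $\eta\kappa=\alpha/H$, $\eta h\le1/4$ and $h\le\Theta/2$. Dropping the superscript of $y^h$, we write the difference between the leaders and the loss of the trader as
\[
x_t=\ell_t^{J_t^+}-\ell_t^{J_t^-},\qquad f_t=\tfrac12\big(\ell_t^{J_t^+}+\ell_t^{J_t^-}\big)+\tfrac12y_tx_t.
\]

\begin{lemma}\label{lem:leaders}
Given $\mathcal M_{t-1}$, the leaders $J_t^+$ and $J_t^-$ are independent, and each equals $a$ with probability between $p_t^a/e$ and $ep_t^a$. Consequently,
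\[
\E\sum x_t^2\ge V/4,\qquad\E\sum d_t^2\le3V,\qquad\E\sum u_t^{J_t^\pm}\le3U.
\]
\end{lemma}

\begin{lemma}\label{lem:safe}
For every arm $a$ we have $\E\sum(\bl_t-\ell_t^a)\le4\Theta$ and
\[
\E\sum(\ell_t^{A_t}-\ell_t^a)\le7\Theta+\min\Big\{0,\ \frac h{8H}\,\E\sum(f_t-\ell_t^a)\Big\}.
\]
\end{lemma}

Let $S^\pm$ be the number of replacements of $J^\pm$ during the epoch, and let $S=S^++S^-$. The next lemma says that the drift and the replacements are cheap. The reason is that the potential $N$ is too small to change the exponential weights by more than a constant factor.

\begin{lemma}\label{lem:drift}
$U\le32\Theta+4U^\star$ and $h\,\E S\le8\Theta+3U$.
\end{lemma}

\begin{proof}
Let $\xi_t=\hl_t-\E_t\hl_t$, $F_t=\sum_{s\le t}(u_s+\xi_s)$ and $\hat L_t=\sum_{s\le t}\hl_s$. By \eqref{eq:dec} and \eqref{eq:moments}, $\hat L_t^a-F_t^a$ equals $N_t^a-N_0^a$ plus a term that does not depend on $a$. Therefore
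\begin{equation}\label{eq:close}
\eta\,\big|(\hat L_t^a-\hat L_t^b)-(F_t^a-F_t^b)\big|\le2\eta h\le\tfrac12\qquad\text{for all }a,b.
\end{equation}
So the distribution $q_t^a\propto\exp(-\eta F_{t-1}^a)$ satisfies $p_t^a/2\le q_t^a\le2p_t^a$.

Let $\Phi_t=\ln\sum_a\exp(-\eta F_t^a)$. We have $\eta|u_t^a+\xi_t^a|\le4\eta\kappa\le1$. The inequalities $e^{-z}\le1-z+z^2$ for $|z|\le1$ and $\ln(1+z)\le z$ give
\[
\E_t[\Phi_t-\Phi_{t-1}]\le-\eta\ip{q_t}{u_t}+\eta^2\ip{q_t}{u_t^2+\E_t\xi_t^2}\le-\frac\eta4\ip{p_t}{u_t}+8\eta^2\kappa v_t,
\]
where we used $u_t^2\le u_t$, $\eta\le1/2$ and \eqref{eq:moments}. Summing up to $\tau$,
\begin{equation}\label{eq:phi}
\E\Phi_\tau-\ln K\le-\eta U/4+8\eta^2\kappa V.
\end{equation}
Since $\E\Phi_\tau\ge-\eta\,\E F_\tau^{\as}=-\eta U^\star$, the first claim follows.

For the second claim fix a sign and omit it from $J$ and $Z$. Let $\psi_t=Z^{J_{t+1}}-\eta F_t^{J_{t+1}}$. A replacement raises the score of the leader by more than $1$, so by \eqref{eq:close},
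\[
\psi_t-\psi_{t-1}\ge-\eta\big(u_t^{J_t}+\xi_t^{J_t}\big)+\tfrac12\ind(J_{t+1}\ne J_t).
\]
Moreover, $\psi_0=\max_aZ^a$ and $\psi_\tau\le\max_a(Z^a-\eta F_\tau^a)$. For a fixed vector $w$, the expectation $\E\max_a(Z^a+w^a)$ equals $\ln\sum_ae^{w^a}$ plus Euler's constant. As $F_\tau$ is independent of $Z$, we get $\E[\psi_\tau-\psi_0]\le\E\Phi_\tau-\ln K$. Using $\E_t\xi_t^{J_t}=0$, Lemma~\ref{lem:leaders} and \eqref{eq:phi}, we obtain
\[
\tfrac12\E S^\pm\le8\eta^2\kappa V+3\eta U.
\]
Multiply by $2h$, use $\eta h\le1/4$, and add the bounds for the two signs.
\end{proof}

We now show that the trader makes a profit proportional to the variance.

\begin{lemma}\label{lem:trade}
$\displaystyle\E\sum(f_t-\ell_t^{\as})\le500\Theta+60U^\star-\frac{V}{12800h}$.
\end{lemma}

\begin{proof}
Put $\gamma=1/(100h)$ and $Y=\E\sum y_tx_t$. Write the update of the position as $y_{t+1}=y_t+\gamma\sigma_td_t-r_t$, where $r_t$ is the amount removed by clipping. The reference arm $I_t$ cancels in expectation, so $\E_t[\sigma_td_t]=x_t/4$.

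We first bound the clipping. We have $(y_t+\gamma\sigma_td_t)^2\ge y_{t+1}^2+2|r_t|$. Summing over $t$, and using $y_1=0$ and Lemma~\ref{lem:leaders},
\begin{equation}\label{eq:clip}
\E\sum|r_t|\le\tfrac14\gamma Y+\tfrac32\gamma^2V.
\end{equation}

By \eqref{eq:dec}, $x_t=z_t+n_t-m_t$, where
\[
z_t=u_t^{J_t^+}-u_t^{J_t^-},\qquad n_t=N_t^{J_t^+}-N_t^{J_t^-},\qquad m_t=N_{t-1}^{J_t^+}-N_{t-1}^{J_t^-}.
\]
The losses are fixed in advance, so these quantities are determined before round $t$. They satisfy $|n_t|,|m_t|\le h$ and $\E\sum|z_t|\le6U$. Summation by parts gives
\begin{equation}\label{eq:parts}
\sum y_tx_t=\sum y_tz_t+\sum(y_{t+1}n_t-y_tm_t)-\gamma\sum\sigma_td_tn_t+\sum r_tn_t.
\end{equation}
The epoch consists of at most $S+1$ stretches with a constant pair of leaders, and $m_{t+1}=n_t$ within a stretch. Thus the second sum on the right is at most $2h(S+1)$. For the same reason, $\sum(n_t^2-m_t^2)\ge-h^2(S+1)$.

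The third term of \eqref{eq:parts} has expectation $-\frac\gamma4\E\sum x_tn_t$, and it is the source of the profit. Since $|x_t|\le1\le h$,
\[
x_tn_t=z_tn_t+\tfrac12(n_t^2-m_t^2)+\tfrac12(x_t-z_t)^2\ \ge\ \tfrac12x_t^2+\tfrac12(n_t^2-m_t^2)-2h|z_t|.
\]
By Lemma~\ref{lem:leaders}, it follows that
\[
\E\sum x_tn_t\ge\tfrac18V-\tfrac12h^2(\E S+1)-12hU.
\]
Take expectations in \eqref{eq:parts}, and bound the last term by $h$ times \eqref{eq:clip}. This yields
\[
\Big(1-\frac{\gamma h}4\Big)Y\le(6+3\gamma h)U+\Big(2+\frac{\gamma h}8\Big)h(\E S+1)-\Big(\frac1{32}-\frac{3\gamma h}2\Big)\gamma V.
\]
Since $\gamma h=1/100$, we conclude that
\begin{equation}\label{eq:Y}
Y\le12U+3h(\E S+1)-\frac V{6400h}.
\end{equation}

It remains to account for the losses of the leaders themselves. Telescoping \eqref{eq:dec} and using $u_t^{\as}\ge0$,
\[
\E\sum\big(\ell_t^{J_t^\pm}-\ell_t^{\as}\big)\le3U+h(\E S^\pm+2).
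\]
Together with \eqref{eq:Y}, this gives
\[
\E\sum(f_t-\ell_t^{\as})\le9U+2h\,\E S+\tfrac72h-\frac V{12800h}.
\]
Lemma~\ref{lem:drift} and $h\le\Theta/2$ complete the proof.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}}
Consider one epoch, and let $\rho$ be the conditional probability that it is ended by step 6. The statistic in that step has increments at most $(2\eta\kappa)^2\le\ln K$. By \eqref{eq:moments}, its final value has mean $4\eta^2\kappa V$. Hence
\begin{equation}\label{eq:exit}
8\rho\ln K\le4\eta^2\kappa V\le9\ln K.
\end{equation}
The upper bound gives $\Theta\le4\ln K/\eta$. By Lemma~\ref{lem:safe}, for every arm $a$,
\begin{equation}\label{eq:crude}
\E\sum(\ell_t^{A_t}-\ell_t^a)\le28\,\frac{\ln K}\eta.
\end{equation}
For a power of two $h\le H$ we can do better. By Lemmas~\ref{lem:safe} and~\ref{lem:trade},
\[
\E\sum(\ell_t^{A_t}-\ell_t^{\as})\le70\Theta+\frac{8h}HU^\star-\frac V{102400H}.
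\]
Our choice of $\alpha$ ensures $1/(102400H)\ge140\alpha/H=140\eta\kappa$. The profit therefore reverses the sign of the variance term in $\Theta$. With the lower bound in \eqref{eq:exit},
\begin{equation}\label{eq:fine}
\E\sum(\ell_t^{A_t}-\ell_t^{\as})\le70\Big(\frac{\ln K}\eta-\eta\kappa V\Big)+\frac{8h}HU^\star\le70\,\frac{\ln K}\eta(1-2\rho)+\frac{8h}HU^\star.
\end{equation}
In words, an epoch that ends pays in advance for the next one.

Let $\lambda_k=2^k\kappa\ln K/\alpha$ be the value of $\ln K/\eta$ in epoch $k$. Let $\pi_k$ be the probability that epoch $k$ starts by round $T$. Epoch $k+1$ starts only if epoch $k$ is ended by step 6. So for $2^k\ge h$, \eqref{eq:fine} bounds the unconditional regret of epoch $k$ against $\as$ by
\[
70(\pi_k\lambda_k-\pi_{k+1}\lambda_{k+1})+8h2^{-k}\,\E\sum_{t\in\text{epoch }k}u_t^{\as}.
\]
Fix $j$ with $2^j\ge h$. Use \eqref{eq:crude} for $k<j$ and the last display for $k\ge j$. The sum telescopes, and it is finite because $\pi_k=0$ for $k\ge T$. By Lemma~\ref{lem:dec},
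\[
\Reg\le98\lambda_j+8h2^{-j}\Gamma(h).
\]
Let $2^j$ be the smallest power of two that is at least $\max\{h,\sqrt{h\Gamma(h)/(\kappa\ln K)}\}$. This proves the bound in \eqref{eq:main} when $h$ is a power of two. Any other $h\ge1$ can be rounded up, since $\Gamma$ is nonincreasing.

For the second bound, let $k^*$ be the last epoch and $Q=\sum_{t=1}^T\ip{p_t}{\hl_t^2}$. If $k^*\ge1$, then epoch $k^*-1$ was ended by step 6, which implies $\lambda_{k^*}\le\sqrt{Q\ln K/2}$. By \eqref{eq:crude}, the regret against any fixed arm is at most $28\sum_k\pi_k\lambda_k\le56\,\E\lambda_{k^*}$. Put $V_T=\E\sum_{t=1}^Tv_t$, so that $\E Q=4\kappa V_T$. Jensen's inequality gives, for every $a$,
\begin{equation}\label{eq:second}
\E\sum_{t=1}^T(\ell_t^{A_t}-\ell_t^a)\le56\lambda_0+56\sqrt{2\kappa V_T\ln K}.
\end{equation}
The claim follows from $v_t\le\varepsilon^2/4$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:stoch}}

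(a) Let $D$ be the drawdown of the realized sequence. We have $(x+\Delta|I|)^2\ge4x\Delta|I|$. A union bound over arms and intervals therefore gives $\PP\{D>x\}\le KT^2e^{-2\Delta x/s^2}$, and so
\[
\E D\le\frac{s^2}{2\Delta}\big(1+\ln(KT^2)\big).
\]
Apply Corollary~\ref{cor:drawdown} to each realization, with $G=0$.

(b) By Jensen's inequality, \eqref{eq:second} remains valid when the expectations also run over the losses. Call its right-hand side $B$. By the first part of Lemma~\ref{lem:safe}, the proof of \eqref{eq:second} also gives $\E\sum_{t=1}^T(\bl_t-\ell_t^{\as})\le B$. Since $p_t$ is independent of $\ell_t$, this implies $\Delta\,\E\sum_{t=1}^T(1-p_t^{\as})\le B$. Also,
\[
v_t\le\sum_ap_t^a(\ell_t^a-\ell_t^{\as})^2\le\varepsilon^2(1-p_t^{\as}).
\]
Hence $V_T\le\varepsilon^2B/\Delta$, and $B\le56\lambda_0+56\sqrt{2\kappa\ln K\,\varepsilon^2B/\Delta}$. Solving for $B$ proves the claim. \hfill$\square$

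\section{Discussion}

With one additional observation per round, bounded regret can be guaranteed from a property of the realized losses alone. The relevant property is that switching does not pay at some price $h$. TONIC adapts to the best price without being told it, and its regret is optimal up to logarithmic factors for every $M\ge1$. A bandit learner cannot exploit this property at all. A persistent leader, which is what Follow-the-Leader exploits, is of no use when $M\le K/\mathrm{polylog}(KT)$.

Several questions remain. Our constants are very large, and logarithmic factors separate the upper and lower bounds. The analysis needs an oblivious adversary, because the first layer must be independent of the lazy leaders, and it controls the regret only in expectation. Finally, Theorem~\ref{thm:ftl} leaves open whether a persistent leader can be exploited when a constant fraction of the arms is observed.

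\appendix

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:ftl}}\label{app:lower}

All lower bounds use the planted arm construction of \citet{ACFS02} and \citet{SBCA14}. We add a stopping rule that keeps every realization inside the required class. For $M=0$ we set $\kappa=K$, so that $(M+1)/K\le2/\kappa$ in all cases.

Choose integers $0\le n_0\le n\le T$ and numbers $\delta_t\in[0,1/4]$ for $n_0<t\le n$. Draw an arm $a$ uniformly at random. In rounds $t\le n_0$, arm $a$ has loss $0$ and all other arms have loss $1$. In rounds $n_0<t\le n$ the losses are independent Bernoulli variables, with mean $1/2-\delta_t$ for arm $a$ and mean $1/2$ for the others. Let $\nu$ be a stopping time of this loss sequence, which may depend on $a$. All losses after round $\min\{\nu,n\}$ are set to zero.

\begin{lemma}\label{lem:plant}
Suppose that $n_0\le\kappa/16$, $\sum_t\delta_t^2\le\kappa/200$ and $\PP\{\nu<n\}\le1/8$. Then every algorithm has expected regret at least $(n_0+\sum_t\delta_t)/8$ against the planted arm. In particular, its regret is at least this large on some realization.
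\end{lemma}

\begin{proof}
First ignore the stopping. Let $P_a$ be the law of the learner's history when $a$ is planted, and $P_0$ the law when no arm is planted. Let $P'_a$ be the law when $a$ is planted only after round $n_0$.

The total variation distance between $P_a$ and $P'_a$ is at most the $P_0$-probability that $a$ is observed in the first $n_0$ rounds. Its average over $a$ is at most $2n_0/\kappa\le1/8$.

Next, $\mathrm{kl}(1/2,1/2-\delta)\le3\delta^2$ for $\delta\le1/4$. By the chain rule, the average of $\mathrm{KL}(P_0\|P'_a)$ over $a$ is at most $(6/\kappa)\sum_t\delta_t^2\le0.03$. By the inequalities of Pinsker and Jensen, the average total variation distance between $P_0$ and $P'_a$ is less than $1/8$. Therefore $\PP\{A_t=a\}\le1/K+1/4\le3/4$ for every $t\le n$.

On the event $\{\nu\ge t\}$, the stopped and unstopped games agree through round $t$. Both this event and $A_t$ are determined before the losses of round $t$ are drawn. With $\delta_t:=1$ for $t\le n_0$, round $t$ thus contributes $\delta_t\,\PP\{A_t\ne a,\ \nu\ge t\}\ge\delta_t/8$.
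\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}(a)}
Put
\[
m=\kappa h^2+hG,\qquad\Lambda=\ln(8Km^2),\qquad n'=\min\Big\{T,\Big\lfloor\frac m{6400\Lambda^2}\Big\rfloor\Big\}.
\]
Then $2\le\Lambda\le6\ln(K(h+G))$ and $\kappa h+\sqrt{\kappa hG}\le\sqrt{2\kappa m}$. It suffices to prove a lower bound of order $\min\{T,\sqrt{\kappa T},\sqrt{\kappa m}/\Lambda\}$.

Suppose first that $n'<\kappa$. Then $T<\kappa$ or $m\le12800\Lambda^2\kappa$, so a bound of order $\min\{T,\kappa\}$ is enough. For $\kappa\ge16$, apply Lemma~\ref{lem:plant} with $n=n_0=\min\{T,\lfloor\kappa/16\rfloor\}$ and no stopping. For $\kappa<16$, a single round with one random zero loss and $K-1$ unit losses already gives regret $1/2$. In both cases $\Gamma\equiv0$.

Now suppose that $n'\ge\kappa$. Take $n=n'$, $n_0=0$ and $\delta_t=\delta=\sqrt{\kappa/(200n)}$. Let $\nu$ be the first round at which some interval $I$ ending there and some $b\ne a$ satisfy
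\[
\sum_{t\in I}(\ell_t^a-\ell_t^b)>\sqrt{2\Lambda|I|}-\delta|I|.
\]
By Hoeffding's inequality, $\PP\{\nu<n\}\le Kn^2e^{-\Lambda}\le1/8$. Lemma~\ref{lem:plant} gives regret at least $n\delta/8\ge c\sqrt{\kappa n}$. This has the required order, since $n=T$ or $n\ge m/(12800\Lambda^2)$.

It remains to check that $\Gamma(h)\le G$ on every realization. For every $b\ne a$ and every nonempty interval $I\subseteq[1,\min\{\nu,n\}]$,
\[
\sum_{t\in I}(\ell_t^a-\ell_t^b)\le\sqrt{2\Lambda|I|}-\delta|I|+2\le\sqrt{8\Lambda|I|}-\delta|I|\le\frac h2+\Big(\frac{4\Lambda}h-\delta\Big)|I|.
\]
A sequence of arms with $s\ge1$ switches has $s+1\le2s$ segments. Summing over them shows that $\Gamma(h)\le n(4\Lambda/h-\delta)_+$. If $\kappa h^2\ge m/2$, then $\delta\ge4\Lambda/h$ and so $\Gamma(h)=0$. Otherwise $hG\ge m/2$, and then $4\Lambda n/h\le G$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:lower}(b)}
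Take $n_0=0$, $n=T$, $\delta_t=\sqrt{K/(200T)}$ and no stopping. Generate all Bernoulli losses of a round by thresholding one common uniform variable. A bandit learner sees one loss per round, so the law of its history and its expected regret against $a$ do not change. Arm $a$ now has the smallest loss in every round, so $\Gamma\equiv0$. Lemma~\ref{lem:plant} gives regret at least $\sqrt{KT}/(8\sqrt{200})\ge\sqrt{KT}/120$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:ftl}}
Let $\Lambda=\ln(8KT)\ge2$ and take
\[
n=T,\qquad n_0=\lceil128\Lambda\rceil,\qquad\delta=\tfrac1{40}\sqrt{\kappa/T},\qquad\delta_t=\delta+\sqrt{2\Lambda/t}.
\]
Then $\delta_t\le1/4$ for $t>n_0$. The assumption $\kappa\ge1100\Lambda^2$ gives $n_0\le\kappa/16$ and $\sum_t\delta_t^2\le\kappa/800+4\Lambda^2\le\kappa/200$.

Let $\nu$ be the first round after $n_0$ at which the lead of $a$ over some other arm is at most $1$. Leads are integers that change by at most one per round, and they equal $n_0\ge2$ after round $n_0$. Hence $a$ is the strict leader after every round of the stopped sequence.

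Without stopping, the expected lead over any other arm after round $t>n_0$ is at least
\[
n_0+(t-n_0)\sqrt{2\Lambda/t}\ge1+\sqrt{2\Lambda t}.
\]
Hoeffding's inequality and a union bound give $\PP\{\nu<n\}\le KTe^{-\Lambda}=1/8$. By Lemma~\ref{lem:plant}, the regret is at least $T\delta/8=\sqrt{\kappa T}/320$. \hfill$\square$

\section{Supplement to the Proof of Theorem~\ref{thm:upper}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:dec}}
Define the work function by $W_0^a=0$ and
\[
W_t^a=\min_b\big\{W_{t-1}^b+\ell_t^b+h\,\ind(b\ne a)\big\}.
\]
This is the least cost of playing the first $t$ rounds and then moving to $a$. Hence $\min_aW_T^a=\OPT(h)$, and $|W_t^a-W_t^b|\le h$ for all $t,a,b$. The latter inequality at time $t-1$, together with $\ell_t^b\ge0$, gives $W_t^a\ge W_{t-1}^a$. The choice $b=a$ gives $W_t^a\le W_{t-1}^a+\ell_t^a$. Set
\[
u_t^a=\ell_t^a-(W_t^a-W_{t-1}^a),\qquad N_t^a=W_t^a-\min_bW_t^b,\qquad c_t=\min_bW_t^b-\min_bW_{t-1}^b.
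\]
These numbers lie in the stated ranges and satisfy the identity in \eqref{eq:dec}. Finally, $\sum_tu_t^{\as}=L^\star-W_T^{\as}\le\Gamma(h)$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:leaders}}
Given $\mathcal M_{t-1}$, the two leaders are functions of two independent Gumbel vectors, whose laws are not affected by the conditioning.

By step 5, arm $a$ must be the leader if its score exceeds all others by more than $1$. It can be the leader only if its score is within $1$ of the top. For a fixed vector $w$, the maximizer of $Z^a+w^a$ has law proportional to $e^{w^a}$. The two events therefore have probabilities
\[
\frac{p_t^a/e}{p_t^a/e+1-p_t^a}\ge\frac{p_t^a}e\qquad\text{and}\qquad\frac{ep_t^a}{ep_t^a+1-p_t^a}\le ep_t^a,
\]
respectively.

Now use $\sum_{a,b}p_t^ap_t^b(\ell_t^a-\ell_t^b)^2=2v_t$. Given $\mathcal M_{t-1}$, the mean of $x_t^2$ is at least $2v_t/e^2\ge v_t/4$. The mean of $d_t^2$ is at most $\frac12\cdot e\cdot2v_t\le3v_t$. The mean of $u_t^{J_t^\pm}$ is at most $e\ip{p_t}{u_t}$. Since $\{t\le\tau\}\in\mathcal M_{t-1}$, these bounds can be summed up to $\tau$. \hfill$\square$

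\subsection{Proof of Lemma~\ref{lem:safe}}
Since $\eta|\hl_t^a|\le1$, the inequality $e^{-z}\le1-z+z^2$ applies, and the usual potential argument for exponential weights gives
\[
\sum\big(\ip{p_t}{\hl_t}-\hl_t^a\big)\le\frac{\ln K}\eta+\eta\sum\ip{p_t}{\hl_t^2}.
\]
Taking expectations with \eqref{eq:moments} proves the first claim.

In the rest of the proof, $i$ ranges over all scales of the epoch. By step 3,
\[
\E_t\ell_t^{A_t}=\bl_t+\sum_i\theta_t^i\,\E_tg_t^i,\qquad\E_tg_t^h=\tfrac14(f_t-\bl_t).
\]
Each stake follows projected gradient descent from $0$ with step size $\mu_i=\alpha i/H^2$. Expanding $(\theta_{t+1}^i-\vartheta_i)^2$, as in \citet{Zin03}, gives for every $\vartheta_i\in[0,i/(2H)]$
\[
\sum_t(\theta_t^i-\vartheta_i)g_t^i\le\frac{\vartheta_i^2}{2\mu_i}+\frac{\mu_i}2\sum_t(g_t^i)^2\le\frac i{8\alpha}+\frac{\alpha i}{2H^2}\sum_td_t^2.
\]
The scales sum to at most $2H$. By Lemma~\ref{lem:leaders}, the right-hand sides have total expectation at most $H/(4\alpha)+3\alpha V/H\le3\Theta$.

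Take $\vartheta_i=0$ for $i\ne h$, and write $\vartheta=\vartheta_h$. Then
\[
\E\sum(\ell_t^{A_t}-\ell_t^a)\le3\Theta+\Big(1-\frac\vartheta4\Big)\E\sum(\bl_t-\ell_t^a)+\frac\vartheta4\,\E\sum(f_t-\ell_t^a).
\]
The middle term is at most $4\Theta$. The choices $\vartheta=0$ and $\vartheta=h/(2H)$ give the second claim. \hfill$\square$

\end{document}
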